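# Optimal M-estimation in high-dimensional regression with dependent log-concave errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression with $n$ observations and $p<n$ Gaussian predictors when the vector of errors has a known log-concave density on $\mathbb R^n$. The errors need not be independent or identically distributed (i.i.d.). For i.i.d. log-concave errors, Bean, Bickel, El Karoui, and Yu found the objective function that is asymptotically best among convex M-estimates. We prove that an $n$-dimensional version of their objective is asymptotically minimax, in probability, among all estimators. This holds when $p/n$ stays away from 0 and 1 and the error covariance is not too ill-conditioned; a bounded condition number suffices. Under the same conditions, one scalar equation gives the minimax quadratic risk with relative error $O(n^{-1/8}\sqrt{\log n})$. We also give finite-sample bounds that require neither $p$ proportional to $n$ nor a well-conditioned covariance.

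robust regression | dependent errors | minimax risk | prox function

When the number of predictors is comparable to the number of observations, maximum likelihood no longer makes the best use of a known error distribution. Bean et al. (1) found a replacement for it in the case of Gaussian predictors and i.i.d. log-concave errors. Their objective is built from the error density smoothed by a Gaussian kernel, whose width $r_{\rm opt}$ solves an equation involving Fisher information. They showed that no sum of convex functions of the individual residuals has a smaller limiting error.

This article shows that independence plays no essential role in that result. We allow the error vector to have a general log-concave law. It may be an autoregression with double-exponential innovations, a random field with convex interactions, or a uniform point in a convex body. No stationarity, mixing, smoothness, or limiting distribution is assumed. We also compare with all estimators, and our statements are inequalities at finite $n$ and $p$.

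*Background and Main Results* reviews earlier work and states two theorems. *Computing the Optimal Objective* gives examples. The proofs are in *Derivations*, and the published results that they use are stated in *Appendix: Reminders*.

## Background and Main Results

We observe $(X,Y)$, where

$$Y=X\beta_0+\epsilon .$$

The rows of the $n\times p$ matrix $X$ are i.i.d. $\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite and $p<n$. The vector $\epsilon$ is independent of $X$ and has a known log-concave density $f$ on $\mathbb R^n$. **These assumptions hold throughout.** We write $\Gamma$ for the covariance matrix of $\epsilon$ and $K$ for the ratio of its largest eigenvalue to its smallest.

Given a convex $\rho:\mathbb R^n\to(-\infty,\infty]$, an M-estimate is a minimizer of $\beta\mapsto\rho(Y-X\beta)$. We measure errors by $\|b\|_\Sigma=\|\Sigma^{1/2}b\|$, whose square is the excess prediction error. We say that $\rho$ *has error less than* $a$ if the objective attains a finite minimum and every minimizer satisfies $\|\hat\beta-\beta_0\|_\Sigma<a$. The probability of this event depends on neither $\beta_0$ nor $\Sigma$.

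An *estimator* is any measurable function $T$ of $(X,Y)$. It may use $f$ and $\Sigma$. The minimax risk is

$$\mathcal R=\inf_T\sup_{\beta_0\in\mathbb R^p}\mathbf E\|T-\beta_0\|_\Sigma^2 .$$

**Earlier High-Dimensional Results.** The theorem of ref. 1 optimizes over the solutions of a system of two equations, derived heuristically in ref. 2. That system was later justified under various conditions (3–6). The framework of ref. 5 includes nonseparable objectives, provided that their normalized Moreau envelopes converge. For fixed $p$, Feng et al. (7) found the best convex objective for i.i.d. errors that are not log-concave.

Advani and Ganguli (8) argued heuristically that optimal M-estimation matches Bayes estimation when signal and noise are i.i.d. and log-concave. Rigorous results of this kind for penalized least squares appear in refs. 9 and 10. Limiting Bayes risks were established by Reeves and Pfister (11) and by Barbier et al. (12), for independent coordinates. For dependent coordinates, there are rigorous analyses of message-passing algorithms (13) and replica calculations for Markov laws (14). We know of no earlier result that gives the optimal error for a general log-concave error vector, even asymptotically.

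**Limitations of the Model.** As in ref. 1, the predictors are Gaussian, there is no intercept, and the error law is known and log-concave. Evaluating our objective involves an $n$-dimensional integral, and we make no claim about its computational cost. We do not claim that our rates of convergence are sharp.

**Main Results.** Let $Z\sim\mathcal N(0,\mathrm{Id}_n)$ be independent of $\epsilon$, and let $f_r$ be the density of $\epsilon+rZ$. Put

$$\xi(r)=r^2\int\frac{\|\nabla f_r\|^2}{f_r},\qquad r(q)=\min\{r:\xi(r)=q\}\quad(0<q<n).$$

We show below that $\xi$ is continuous and nondecreasing, with limits $0$ and $n$. Let $p_2(x)=\|x\|^2/2$, and let $g^*$ denote the convex conjugate of $g$. For $p\le q<n$, define the convex function

$$\rho_q=\Big(p_2+\sqrt{p/q}\;r(q)^2\log f_{r(q)}\Big)^*-p_2 .\qquad[1]$$

Finally, set $r_{\rm opt}=r(p)$ and $\rho_{\rm opt}=\rho_p$.

**Theorem 1.** *Fix $A\ge2$, and suppose that*

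$$\frac1A\le\frac pn\le1-\frac1A,\qquad \frac{\operatorname{tr}\Gamma}{n}\le A(\det\Gamma)^{1/n},\qquad K\le n^A .\qquad[2]$$

*Let $\omega_n=n^{-1/8}\sqrt{\log n}$. There is a constant $C$, depending only on $A$, such that the following hold for $n\ge C$ and $0<\delta<1$.*

*(i) With probability at least $1-Cn^{-1/4}/\delta$, the objective $\rho_{\rm opt}$ has error less than $(1+\delta)r_{\rm opt}$.*

*(ii) Every estimator $T$ satisfies*

$$\inf_{\beta_0}\mathbf P\big(\|T-\beta_0\|_\Sigma\le(1-\delta)r_{\rm opt}\big)\le C\omega_n/\delta .$$

*(iii) The minimax risk satisfies $|\mathcal R/r_{\rm opt}^2-1|\le C\omega_n$.*

The conditions on the errors in Eq. **2** involve only their covariance, and both hold if $K\le A$. The infimum in (*ii*) can be dropped when $T$ is translation equivariant. In particular, an equivariantly chosen minimizer for $\rho_{\rm opt}$ satisfies $\|\hat\beta-\beta_0\|_\Sigma/r_{\rm opt}\to1$ in probability, uniformly under Eq. **2**.

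For i.i.d. errors, $K=1$ and $\xi(r)=nr^2I_\epsilon(r)$, where $I_\epsilon(r)$ is the information of one smoothed error. Then $r_{\rm opt}$ solves the equation of ref. 1, and $\rho_{\rm opt}$ is the objective of ref. 1 summed over the residuals.

The second theorem does not need Eq. **2**.

**Theorem 2.** *There is a universal constant $C$ such that the following hold for $0<\delta<1$ and integers $1\le k\le p$ with $p+k<n$.*

*(i) With probability at least $1-Cp/(\delta k)^2$, the objective $\rho_{p+k}$ has error less than $(1+\delta)r(p+k)$.*

*(ii) Suppose also that $p\ge C$ and $p^{3/4}\le k\le p/2$. Put $\Delta=Cp^{3/4}\log(nK)/k$. Then $\mathcal R\ge e^{-\Delta}r(p-k)^2$, and every estimator $T$ satisfies*

$$\inf_{\beta_0}\mathbf P\big(\|T-\beta_0\|_\Sigma\le(1-\delta)r(p-k)\big)\le\frac1\delta\Big(\Delta+\log\frac{r(p+k)}{r(p-k)}\Big).$$

Several ideas in the proofs come from elsewhere. The form of $\rho_{\rm opt}$ is that of ref. 1. Its prox is a posterior mean, a representation studied in several dimensions by Gribonval (15). The upper bounds use the convex form (16) of Gordon's comparison theorem.

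The lower bound follows the logic of the area theorem of coding theory (17): upper bounds whose total is nearly correct must be nearly sharp. It uses entropy increments, as in ref. 11, and an interpolation toward a Gaussian channel, in the spirit of ref. 12. Two tools take the place of independence. The Brascamp–Lieb inequality gives concentration, and the slicing theorem of Klartag and Lehec (18) shows that $\xi$ is not flat near $r_{\rm opt}$.

## Computing the Optimal Objective

**The Case of Correlated Gaussian Errors.** Suppose that $\epsilon\sim\mathcal N(0,\Gamma)$, where $\Gamma$ has eigenvalues $\lambda_i$. Direct calculation gives

$$\xi(r)=\sum_{i=1}^n\frac{r^2}{r^2+\lambda_i},\qquad \rho_{\rm opt}(v)=\frac{r_{\rm opt}^2}{2}\,v'\Gamma^{-1}v+\text{constant}.$$

We recover generalized least squares.

**The Case of Autoregressive Errors.** Let $\epsilon_0=0$ and $\epsilon_i=a\epsilon_{i-1}+e_i$, where $|a|<1$ and the $e_i$ are i.i.d. double exponential. The error vector is log-concave, and $K\le(1+|a|)^2/(1-|a|)^2$. Thus Theorem 1 applies when $p/n$ stays away from 0 and 1. Whitening the errors does not reduce this model to that of ref. 1, because it makes the rows of $X$ dependent.

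**The Case of Uniform Errors with $p=o(n)$.** Let the errors be i.i.d. uniform on $[-1/2,1/2]$. With $\phi$ and $\Phi$ the standard normal density and distribution function,

$$\xi(r)=2nr\int_{-\infty}^{1/(2r)}\frac{[\phi(z)-\phi(z-1/r)]^2}{\Phi(z)-\Phi(z-1/r)}\,dz .$$

For small $r$, the integrand is at most $2\phi^2/\Phi$. By dominated convergence, $\xi(r)\sim2Jnr$ as $r\to0$, where $J=\int\phi^2/\Phi$.

Suppose that $p/n\to0$ and $p/\log^4n\to\infty$, and take $k=\lceil p^{7/8}\sqrt{\log n}\rceil$. Theorem 2 shows that the minimax error in probability is $(1+o(1))\,p/(2Jn)$, and that $\rho_{p+k}$ attains it.

## Derivations

A linear change of parameter lets us take $\Sigma=\mathrm{Id}_p$. After translating and rescaling the errors, we also have

$$\mathbf E\epsilon=0,\qquad\operatorname{tr}\Gamma=n,\qquad\Gamma\succeq K^{-1}\mathrm{Id}.$$

We write $\Lambda=\log(nK)$, and $h$ for differential entropy. The positive constants $c$ and $C$ may change from line to line. They are universal in the proof of Theorem 2, and depend only on $A$ in the proof of Theorem 1. The labels R1–R5 refer to *Appendix: Reminders*.

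### Smoothing the Errors

Put

$$U_r=\epsilon+rZ,\quad H_r=-r^2\log f_r,\quad G_r=\mathbf E(Z\mid U_r),\quad M_r=\operatorname{Cov}(Z\mid U_r).$$

Differentiation of $f_r$ gives $\nabla H_r(U_r)=rG_r$ and $\nabla^2H_r(U_r)=\mathrm{Id}-M_r$. Because $f_r$ is log-concave, $0\preceq M_r\preceq\mathrm{Id}$. Together with R4, this yields

$$\xi(r)=\mathbf E\|G_r\|^2=n-\mathbf E\operatorname{tr}M_r,\qquad r\xi'(r)=2\,\mathbf E\operatorname{tr}(M_r-M_r^2)\in[0,n/2],\qquad[3]$$

$$h(U_r)-h(\epsilon)=\int_0^r\xi(s)\,\frac{ds}{s}.\qquad[4]$$

**Lemma 1.** *For every $r>0$:*

*(a) $\operatorname{var}\|G_r\|^2\le4\xi(r)$ and $\mathbf E\operatorname{var}(H_r(U_r)\mid\epsilon)\le r^4\xi(r)$.*

*(b) If $u$ is a square-integrable function of $U_r$, then $\langle u,Z-G_r\rangle$ has mean zero given $U_r$, and variance at most $\mathbf E\|u\|^2$.*

*(c) $nr^2/(1+r^2)\le\xi(r)\le10(n^4Kr^2)^{1/3}$.*

*Proof.* Let $V=-\log f_r$, so that $G_r=r\nabla V(U_r)$ and $\nabla^2V\preceq r^{-2}\mathrm{Id}$. The gradient of $r^2\|\nabla V\|^2$ is $2r^2\nabla^2V\,\nabla V$. By the Brascamp–Lieb inequality,

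$$\operatorname{var}\|G_r\|^2\le4r^4\,\mathbf E\langle\nabla^2V\,\nabla V,\nabla V\rangle(U_r)\le4\xi(r).$$

If $\nabla^2V$ is singular, apply the inequality to the density proportional to $e^{-V-\tau p_2}$ and let $\tau\to0$. The second part of (*a*) is the Gaussian Poincaré inequality in $Z$. Part (*b*) follows from $M_r\preceq\mathrm{Id}$.

The lower bound in (*c*) follows from $\mathbf E\langle G_r,U_r\rangle=nr$ by the Cauchy–Schwarz inequality. For the upper bound, let $x_0$ minimize $V$, and let $U'$ be an independent copy of $U=U_r$. The variable $W=\langle\nabla V(U),U'-x_0\rangle$ has mean zero. By convexity,

$$W\le[V(U')-V(x_0)]+\langle\nabla V(U),U-x_0\rangle .$$

Both terms are nonnegative, and the second has mean $n$. The first has mean at most $n$, since $V(U)-V(x_0)\le\langle\nabla V(U),U-x_0\rangle$. Hence $\mathbf E|W|\le4n$.

Given $U$, the variable $W$ is log-concave with standard deviation at least $\|\nabla V(U)\|/\sqrt K$. R3 therefore gives $\mathbf E\|G_r\|\le16nr\sqrt K$. Also, $\mathbf E\|G_r\|^4\le\mathbf E\|Z\|^4\le3n^2$. We conclude by Hölder's inequality, $\xi(r)\le(\mathbf E\|G_r\|)^{2/3}(\mathbf E\|G_r\|^4)^{1/3}$. ∎

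Thus $r(q)$ is well defined and increasing, with $q^3/(1000n^4K)\le r(q)^2\le q/(n-q)$. In particular,

$$|\log r(q)|\le C\Lambda\quad(1\le q\le n-1),\qquad\int_0^1|\log r(q)|\,dq\le C\Lambda .\qquad[5]$$

Fubini's theorem applied to Eq. **4** gives

$$\int_0^p\log r(q)\,dq=p\log r_{\rm opt}-h(U_{r_{\rm opt}})+h(\epsilon).\qquad[6]$$

### Locating an M-Estimate

Let $N\sim\mathcal N(0,\mathrm{Id}_p)$ be independent of $(\epsilon,Z)$, and put $\chi=\|N\|$.

**Lemma 2.** *Let $\rho$ be closed, proper, and convex. Let $a>0$, and let $\lambda$ be a real function of $\epsilon$. Consider the events*

- *$E_1$: there are $\alpha\in[0,a]$ and $v$ with $\|v-\epsilon-\alpha Z\|\le\alpha\chi$ and $\rho(v)<\lambda$;*
- *$E_2$: there is $u$ with $D(u):=\langle u,\epsilon+aZ\rangle-a\chi\|u\|-\rho^*(u)>\lambda$.*

*Then $\rho$ has error less than $a$ with probability at least $1-2\mathbf P(E_1^c)-2\mathbf P(E_2^c)$.*

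*Proof.* Condition on $\epsilon$. The errors $\hat\beta-\beta_0$ are the minimizers of $b\mapsto\rho(\epsilon-Xb)$.

Take a dense sequence $(u_i,c_i)$ in the epigraph of $\rho^*$. The functions $g_m(v)=\max_{i\le m}(\langle u_i,v\rangle-c_i)$ increase to $\rho$. The conjugate $g_m^*$ is continuous on its domain, the convex hull $\mathcal U_m$ of $u_1,\dots,u_m$, and $g_m^*(u_i)\le c_i$. For compact $\mathcal B$, R2 compares $\min_{b\in\mathcal B}g_m(\epsilon-Xb)$ with

$$\varphi_m(\mathcal B)=\min_{b\in\mathcal B}\max_{u\in\mathcal U_m}\big\{\langle u,\epsilon+\|b\|Z\rangle+\|u\|\langle N,b\rangle-g_m^*(u)\big\}.$$

First let $\mathcal B$ be the closed ball of radius $a$. On $E_1$, the choice $b=-\alpha N/\chi$ gives $\varphi_m(\mathcal B)\le g_m(v)<\lambda$. Minima of increasing continuous functions on a compact set converge to the minimum of their limit. So

$$\mathbf P\Big(\min_{\|b\|\le a}\rho(\epsilon-Xb)>\lambda\Big)\le2\mathbf P(E_1^c).$$

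Next let $\mathcal B$ be the sphere of radius $a$. Then $\varphi_m(\mathcal B)$ is at least $\max_{i\le m}\{\langle u_i,\epsilon+aZ\rangle-a\chi\|u_i\|-c_i\}$, which increases to $\sup_uD(u)$. Applying R2 at level $\lambda+1/m$ and letting $m\to\infty$ gives

$$\mathbf P\Big(\min_{\|b\|=a}\rho(\epsilon-Xb)\le\lambda\Big)\le2\mathbf P(E_2^c).$$

Outside these two events, convexity places all minimizers in the open ball. ∎

Our objectives have the form $\rho=(p_2-H)^*-p_2$, where $H=\theta H_R$ and $0<\theta\le1$. Take any $s>0$ and put $u=\nabla H(U_s)$. By R1, $\rho^*(u)=\langle u,U_s\rangle-H(U_s)-\|u\|^2/2$. Since $\|u\|^2/2-s\chi\|u\|\ge-s^2\chi^2/2$, we get

$$D(u)\ge H(U_s)-\frac{s^2\chi^2}{2}+(a-s)\big(\langle u,Z\rangle-\chi\|u\|\big).\qquad[7]$$

### The Error of $\rho_{p+k}$

We prove Theorem 2(*i*). Put $q=p+k$, $R=r(q)$, $\theta=\sqrt{p/q}$, and $a=(1+\delta)R$. Because $k\le p$, we have $\theta\ge1/\sqrt2$ and $1-\theta\ge k/(4p)$. Write $G=G_R$ and $u=\theta RG$, and set

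$$B=\theta H_R(U_R)-R^2\chi^2/2,\qquad\lambda=\mathbf E(B\mid\epsilon)+\delta kR^2/8 .$$

By Lemma 1, $\mathbf E\operatorname{var}(B\mid\epsilon)\le\frac32pR^4$.

Use Eq. **7** with $s=R$, together with $\chi\|G\|\le(\chi^2+\|G\|^2)/2$. This gives

$$D(u)\ge B+\delta\theta R^2Q,\qquad Q=\tfrac12(\|G\|^2-\chi^2)+\langle G,Z-G\rangle .$$

Here $\mathbf EQ=k/2$, and $\operatorname{var}Q\le2q+p/2\le5p$ by Lemma 1.

For $E_1$, take $\alpha=R$ and $v=U_R-R\chi u/\|u\|$, reading $u/\|u\|$ as any unit vector if $u=0$. Let $\zeta=\|u\|-R\chi$. By R1, the gradient of $\rho_q$ is $\theta/(1-\theta)$-Lipschitz and equals $u$ at $U_R-u$. Hence

$$\rho_q(v)\le\theta H_R(U_R)-\frac{\|u\|^2}{2}+\|u\|\zeta+\frac{\theta\zeta^2}{2(1-\theta)}=B+\frac{\zeta^2}{2(1-\theta)}.$$

We have $\mathbf E(\|G\|-\sqrt q)^2\le\operatorname{var}(\|G\|^2)/q\le4$, and similarly $\mathbf E(\chi-\sqrt p)^2\le2$. Therefore

$$\mathbf E(\theta\|G\|-\chi)^2\le12,\qquad[8]$$

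a bound that also holds for $q=p$. It follows that $\zeta^2/(2(1-\theta))$ has mean at most $24pR^2/k$.

By the inequalities of Chebyshev and Markov, outside an event of probability $Cp/(\delta k)^2$,

$$Q\ge\frac k3,\qquad|B-\mathbf E(B\mid\epsilon)|<\frac{\delta kR^2}{16},\qquad\frac{\zeta^2}{2(1-\theta)}<\frac{\delta kR^2}{16}.$$

Both $E_1$ and $E_2$ then hold, since $\theta/3>3/16$. Lemma 2 completes the proof. ∎

### A Lower Bound for All Estimators

We prove Theorem 2(*ii*), whose hypotheses imply $p\le n-2$. The argument looks at all the models with $j\le p$ predictors together.

Let $X_{(j)}$ consist of the first $j$ columns of $X$, and let $P_j$ project onto the orthogonal complement of their span. Entropies of projected vectors refer to Lebesgue measure on the range of $P_j$. Let $\hat b_j=(X_{(j)}'X_{(j)})^{-1}X_{(j)}'\epsilon$ be the least-squares error. Put $L_0=0$ and

$$L_j=h(\hat b_j\mid P_j\epsilon,X)=h(\epsilon)-h(P_j\epsilon\mid X)-\tfrac12\mathbf E\log\det X_{(j)}'X_{(j)},$$

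$$\ell_j=L_j-L_{j-1}-\tfrac12\log(2\pi e/j).$$

These numbers are finite, because the projections are log-concave with covariance eigenvalues in $[1/K,n]$.

**Lemma 3.** *Let $1\le k\le j\le p$. In the model with $j$ predictors, draw $\beta_0\sim\mathcal N(0,\tau^2\mathrm{Id}_j)$ independently of $(X,\epsilon)$. Let $T_1,T_2,T_3$ be estimators. Let $F\in\{1,2,3\}$ be a random variable, possibly depending on $\beta_0$, with probabilities $\pi_m$ and Shannon entropy $\operatorname{Ent}(F)$. Then*

$$\frac1k\sum_{i=j-k+1}^j\ell_i\le\frac{\operatorname{Ent}(F)}{k}+\frac12\sum_{m=1}^3\pi_m\log\mathbf E\big(\|T_m-\beta_0\|^2\mid F=m\big)+o(1)$$

*as $\tau\to\infty$, uniformly in $F$ and the estimators. Terms with $\pi_m=0$ are omitted.*

*Proof.* For every set $S$ of $k$ coordinates,

$$h(\hat b_{j,S}\mid P_j\epsilon,X)=L_j-L_{j-k}.$$

To see this, use exchangeability of the columns to take $S$ to be the last $k$ coordinates. Given $X$, knowing $(\hat b_{j,S},P_j\epsilon)$ is the same as knowing $P_{j-k}\epsilon$. The other coordinates of $\hat b_j$ are then a known translate of $\hat b_{j-k}$, and the chain rule gives the identity.

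Given $X$, the response is equivalent to $(\beta_0+\hat b_j,P_j\epsilon)$. Given $(P_j\epsilon,X)$, the mutual information between $\hat b_j$ and $\beta_0+\hat b_j$ is at most $\frac j2\log(1+\mathbf E\|\hat b_j\|^2/(j\tau^2))$. This tends to zero by R5. Hence

$$h(\beta_{0,S}\mid Y,X)\ge L_j-L_{j-k}-o(1)\ge\sum_{i=j-k+1}^j\ell_i+\frac k2\log\frac{2\pi e}{j}-o(1).$$

Conditioning on $F$ lowers entropy by at most $\operatorname{Ent}(F)$. Since Gaussian laws maximize entropy,

$$h(\beta_{0,S}\mid Y,X)\le\operatorname{Ent}(F)+\frac k2\sum_m\pi_m\log\Big(\frac{2\pi e}{k}\mathbf E\big(\|(T_m-\beta_0)_S\|^2\mid F=m\big)\Big).$$

Average over $S$ and apply Jensen's inequality. ∎

The next lemma bounds the total of the $\ell_j$ from below. Its proof exchanges columns of $X$, one at a time, for Gaussian noise.

**Lemma 4.** $\displaystyle\sum_{j=1}^p\ell_j\ge\int_0^p\log r(q)\,dq-\tfrac12\log(p+1)$.

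*Proof.* For $s\ge0$, define

$$\Psi_j(s)=h(P_jU_{\sqrt s}\mid X)+\tfrac12\mathbf E\log\det X_{(j)}'X_{(j)},$$

with $\Psi_0(s)=h(U_{\sqrt s})$. For $s>0$, let $J_j(s)\le n/s$ be the Fisher information of $P_jU_{\sqrt s}$ given $X$, averaged over $X$. R4 gives $\Psi_j'=J_j/2$. Eq. **3**, applied to the log-concave vector $P_j\epsilon$, shows that $sJ_j(s)$ is nondecreasing. So, for $d>0$,

$$\Psi_j(s+d)-\Psi_j(s)\ge\tfrac12\,sJ_j(s)\log(1+d/s).\qquad[9]$$

Let $\nu$ be the image of column $j+1$ under $P_j$, and write $P_jU_{\sqrt s}=P_{j+1}U_{\sqrt s}+b\nu$. Adding this column multiplies the Gram determinant by $\|\nu\|^2$. Therefore

$$\Psi_j(s)-\Psi_{j+1}(s)=h(b\mid P_{j+1}U_{\sqrt s},X).$$

The conditional score of $b$ is the inner product of $\nu$ with the score of $P_jU_{\sqrt s}$. Given $X_{(j)}$ and $U_{\sqrt s}$, the vector $\nu$ is standard Gaussian in the range of $P_j$. The mean conditional Fisher information of $b$ is thus $J_j(s)$. The inequalities of Stam and Jensen give

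$$\Psi_j(s)-\Psi_{j+1}(s)\ge\tfrac12\log\big(2\pi e/J_j(s)\big).$$

Combine this with Eq. **9**, using $x\ge1+\log x$ at $x=sJ_j(s)\log(1+d/s)$. The information cancels, and

$$\Psi_{j+1}(s)\le\Psi_j(s+d)-\tfrac12\log\big(2\pi e^2s\log(1+d/s)\big).$$

Take $d=r_{\rm opt}^2/(p+1)$, and use this inequality at $(j,s)=(p-i,id)$ for $i=1,\dots,p$. Since $i\log(1+1/i)\ge i/(i+1)$, summation yields

$$\Psi_p(0)\le\Psi_p(d)\le h(U_{r_{\rm opt}})-\frac p2\log(2\pi e^2d)+\frac12\log(p+1).$$

Finally, $\sum_j\ell_j=h(\epsilon)-\Psi_p(0)-\frac p2\log(2\pi e)+\frac12\log p!$. The lemma follows from $p!\ge((p+1)/e)^p$ and Eq. **6**. ∎

***Upper bounds on each $\ell_j$.*** Let $t=\lceil p^{3/4}\rceil$, so that $t\le k\le p/2$. For $t\le j\le p$, put $R_j=r(j+t)$.

In the model with $j$ predictors, let $T_2$ be the M-estimate of Theorem 2(*i*), with $(j,t)$ in place of $(p,k)$. To be definite, take the minimizer of least norm, or 0 if there is none. Let $T_3$ be least squares. Given any estimator $T_1$ and any $\varrho>0$, define $F$ as follows:

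- $F=1$ if $\|T_1-\beta_0\|\le\varrho$;
- $F=2$ if this fails and $\|T_2-\beta_0\|\le2R_j$;
- $F=3$ otherwise.

Integrating the tail bound in Theorem 2(*i*) gives

$$\mathbf E\Big[\Big(\frac{\|T_2-\beta_0\|^2}{R_j^2}-1\Big)_+;\ \|T_2-\beta_0\|\le2R_j\Big]\le4\int_0^1\min\Big(1,\frac{Cp}{x^2t^2}\Big)dx\le Cp^{-1/4}.\qquad[10]$$

The same tail bound gives $\pi_3\le Cp^{-1/2}$. Using $\log x\le x-1$ for $m=2$, and $\mathbf E\|T_3-\beta_0\|^2\le n$ with Eq. **5** for $m=3$, we obtain

$$\sum_{m=2}^3\pi_m\log\frac{\mathbf E(\|T_m-\beta_0\|^2\mid F=m)}{R_j^2}\le Cp^{-1/4}+\pi_3\log\frac{n}{\pi_3R_j^2}\le Cp^{-1/4}\Lambda .\qquad[11]$$

This remains true if the option $F=1$ is removed, in which case $\operatorname{Ent}(F)\le Cp^{-1/2}\log p$. Apply Lemma 3 to that version of $F$, with a block of length one, and let $\tau\to\infty$. The result is

$$\ell_j\le\bar\ell_j:=\log r(j+t)+Cp^{-1/4}\Lambda\qquad(t\le j\le p).$$

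For $j<t$, Lemma 3 applied to least squares alone gives $\ell_j\le\bar\ell_j:=\frac12\log n$.

***The upper bounds are nearly sharp.*** For $2t\le i<p$, we have $\log r(i)\le\int_i^{i+1}\log r(q)\,dq$. By Eq. **5**, the other $O(t)$ terms of $\sum\bar\ell_j$, and the integral over $(0,2t)$, contribute $O(t\Lambda)$. Lemma 4 therefore gives

$$\sum_{j=1}^p(\bar\ell_j-\ell_j)\le Cp^{3/4}\Lambda .$$

Every summand is nonnegative, so the last $k$ summands obey the same bound. Thus

$$\boxed{\ \frac1k\sum_{j=p-k+1}^p\ell_j\ge\log r(p-k)-\frac{Cp^{3/4}\Lambda}{k}.\ }\qquad[12]$$

Take $j=p$, $T_1=T$, and $F\equiv1$ in Lemma 3. A Bayes risk is at most the maximum risk, so Eq. **12** gives $\mathcal R\ge e^{-\Delta}r(p-k)^2$.

Now use the three-valued $F$, with $j=p$, $T_1=T$, and $\varrho=(1-\delta)r(p-k)$. Lemma 3 and Eqs. **11** and **12** give

$$\pi_1\log\frac{R_p}{\varrho}\le\log\frac{R_p}{r(p-k)}+\frac{Cp^{3/4}\Lambda}{k}+o(1).$$

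Here $R_p\le r(p+k)$, $\log(R_p/\varrho)\ge\delta$, and $\pi_1\ge\inf_{\beta_0}\mathbf P(\|T-\beta_0\|\le\varrho)$. Letting $\tau\to\infty$ completes the proof of Theorem 2. ∎

### The Growth of $\xi$

From now on, we assume Eq. **2** and take $n$ large in terms of $A$.

**Lemma 5.** *If $1/(2A)\le\xi(s)/n\le1-1/(2A)$, then $c\le s\le C$ and $s\xi'(s)\ge cn$.*

*Proof.* Lemma 1(*c*) gives $s^2\le2A$. By the slicing theorem (R3) and Eq. **2**, $h(\epsilon)\ge-Cn$. Also, $h(U_x)\le\frac n2\log(2\pi e(1+x^2))$. Hence

$$h(U_x)-h(\epsilon)\le Cn\qquad(0<x\le\sqrt{2A}).$$

If $s<1$, Eq. **4** at $r=1$ now gives $\xi(s)\log(1/s)\le Cn$. So $s\ge c$.

Let $\mu_i\in(0,1]$ be the eigenvalues of $M_s$. We have

$$h(Z)+h(\epsilon)-h(U_s)=h(Z\mid U_s)\le h(Z)+\tfrac12\mathbf E\log\det M_s .$$

Thus $\mathbf E\sum_i\log(1/\mu_i)\le Cn$. For $0<z<1$, considering the cases $\mu\ge z$ and $\mu<z$ shows that

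$$1-\mu\le\frac{\mu(1-\mu)}{z}+\frac{\log(1/\mu)}{\log(1/z)}\qquad(0<\mu\le1).$$

Sum over the eigenvalues and use Eq. **3** to get

$$\frac n{2A}\le\xi(s)\le\frac{s\xi'(s)}{2z}+\frac{Cn}{\log(1/z)}.$$

Choose $z$, depending only on $A$, so that the last term is at most $n/(4A)$. ∎

Lemma 5 and the bound $s\xi'(s)\le n/2$ have two consequences. First,

$$|\log(r(q)/r_{\rm opt})|\le C|q-p|/n\qquad\text{if }|q-p|\le n/(2A).\qquad[13]$$

Second, there is $c_0\in(0,1/2)$ such that, for $0<\eta\le c_0$,

$$\xi((1+\eta)r_{\rm opt})\ge p+c\eta n,\qquad\xi((1-\eta)r_{\rm opt})\le p-c\eta n.\qquad[14]$$

### Minimaxity of $r_{\rm opt}$

Apply Theorem 2(*ii*) with $k=\lceil n\omega_n\rceil$. Then $\Delta\le C\omega_n$, and $r(p\pm k)=r_{\rm opt}(1+O(\omega_n))$ by Eq. **13**. This gives the lower bound in Theorem 1(*iii*).

If $\delta$ exceeds a large enough multiple of $\omega_n$, then $(1-\delta)r_{\rm opt}\le(1-\delta/2)r(p-k)$, and Theorem 1(*ii*) follows. For smaller $\delta$, that statement is trivial.

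For the upper bound in (*iii*), take $T_2$ as above with $j=p$. Let $T$ be its projection onto the ball of radius $m=n^{1/8}$ centered at the least-squares estimate. If $\|\hat b_p\|\le m$, the ball contains $\beta_0$, so $\|T-\beta_0\|\le\min(\|T_2-\beta_0\|,2m)$. Otherwise $\|T-\beta_0\|\le2\|\hat b_p\|$. Eq. **10** holds for each fixed $\beta_0$. With Theorem 2(*i*), it gives

$$\mathbf E\|T-\beta_0\|^2\le R_p^2(1+Cn^{-1/4})+Cm^2n^{-1/2}+4m^{-2}\,\mathbf E\|\hat b_p\|^4 .$$

By R3 and R5, $\mathbf E\|\hat b_p\|^4\le C$. By Eq. **13** and the bound $r_{\rm opt}\ge c$, the right side is at most $r_{\rm opt}^2(1+Cn^{-1/4})$. ∎

### Attaining the Bound with $\rho_{\rm opt}$

It remains to prove Theorem 1(*i*). The proof for $\rho_{p+k}$ used $\theta<1$, and $\rho_{\rm opt}$ may even take the value $+\infty$. We therefore construct the vectors of Lemma 2 from noise levels on either side of $r_{\rm opt}$.

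We may assume that $\delta\ge n^{-1/4}$. Write $r=r_{\rm opt}$, $\rho=\rho_{\rm opt}$, $H=H_r$, and

$$a=(1+\delta)r,\qquad B=H(U_r)-r^2\chi^2/2 .$$

As before, $\mathbf E\operatorname{var}(B\mid\epsilon)\le\frac32nr^4$.

***The event $E_2$.*** Let $\eta=c_1\delta$, where $c_1\le c_0$ will be chosen small. Put $s=(1+\eta)r$ and $u=\nabla H(U_s)$. We claim that

$$\|u-sG_s\|\le2\eta s\,\mathbf E(\|Z\|^2\mid U_s)^{1/2}.\qquad[15]$$

Fix $y$, and let $\mathbf E_\gamma$ refer to the density proportional to $f(x)e^{-\gamma\|x-y\|^2/2}$. Then $\nabla H_{1/\sqrt\gamma}(y)=y-\mathbf E_\gamma x$. The Cauchy–Schwarz inequality and the Poincaré inequality in R3 give

$$\Big\|\frac d{d\gamma}\mathbf E_\gamma x\Big\|=\frac12\big\|\operatorname{Cov}_\gamma(x,\|x-y\|^2)\big\|\le\frac1\gamma\big(\mathbf E_\gamma\|x-y\|^2\big)^{1/2}.$$

The last expectation decreases in $\gamma$. Integrating from $s^{-2}$ to $r^{-2}$ and setting $y=U_s$ proves Eq. **15**. In particular, $\mathbf E\|u\|^2\le Cnr^2$.

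Each of the variables

$$\chi^2,\quad\|G_s\|^2,\quad\mathbf E(\|Z\|^2\mid U_s),\quad\langle G_r,Z\rangle,\quad\langle u,Z-G_s\rangle/r$$

has variance at most $Cn$, by Lemma 1 or by the chi-squared variance formula. Their means are $p$, $\xi(s)$, $n$, $p$, and $0$. Outside an event of probability $C/(n\eta^4)$, all five are within $\eta^2n$ of their means. We work on this event.

For small $c_1$, Eqs. **14** and **15** then give

$$\|G_s\|-\chi\ge c\eta\sqrt n,\qquad\|u-sG_s\|\le C\eta r\sqrt n,\qquad\|u\|\ge cr\sqrt n,$$

with constants that do not depend on $c_1$. Since $\langle x,y\rangle\ge\|x\|\|y\|-\|x-y\|^2/2$, it follows that

$$\langle u,Z\rangle-\chi\|u\|\ge\|u\|(\|G_s\|-\chi)-\frac{\|u-sG_s\|^2}{2s}+\langle u,Z-G_s\rangle\ge(c\eta-C\eta^2)nr .$$

By convexity, $H(U_s)\ge H(U_r)+\eta r^2\langle G_r,Z\rangle$. Hence

$$H(U_s)-\frac{s^2\chi^2}{2}\ge B+r^2\Big[\eta\big(\langle G_r,Z\rangle-\chi^2\big)-\frac{\eta^2\chi^2}{2}\Big]\ge B-2\eta^2nr^2 .$$

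Eq. **7** now gives $D(u)\ge B+nr^2[(\delta-\eta)(c\eta-C\eta^2)-2\eta^2]$. Fix $c_1$ small enough. Then there is $c_2>0$ such that, outside an event of probability $C/(n\delta^4)$,

$$D(u)\ge B+4g,\qquad\text{where }g=c_2\delta^2nr^2 .\qquad[16]$$

***The event $E_1$.*** Put $r_1=(1-c_0)r$, and consider the two posterior means

$$v_0=\mathbf E(\epsilon\mid U_r)=U_r-rG_r,\qquad v_1=\mathbf E(\epsilon\mid U_{r_1})=U_{r_1}-r_1G_{r_1}.$$

By R1, $\rho(v_0)=B+r^2(\chi^2-\|G_r\|^2)/2$. Lemma 1 shows that $\rho(v_0)<B+g/2$ outside an event of probability $C/(n\delta^4)$.

To bound $\rho(v_1)$, let $\kappa_0=\frac12nr^2\log(2\pi r^2)$. Since $f_r\le(2\pi r^2)^{-n/2}$, we have $\rho\ge H\ge\kappa_0$. Let $\Pi$ be the law of $\epsilon$ given $U_{r_1}$, which has mean $v_1$. Jensen's inequality gives, for every $y$,

$$H(y)\le\kappa_0+r^2\,\mathrm{KL}(\Pi\|f)+\tfrac12\operatorname{tr}\operatorname{Cov}(\Pi)+\tfrac12\|y-v_1\|^2,$$

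where KL is relative entropy. By R1, $\rho(v_1)=\sup_y[H(y)-\|y-v_1\|^2/2]$, so

$$0\le\Xi:=\rho(v_1)-\kappa_0\le r^2\,\mathrm{KL}(\Pi\|f)+nr_1^2/2 .$$

The mean of $\mathrm{KL}(\Pi\|f)$ is $h(U_{r_1})-h(r_1Z)\le\frac n2\log(1+r_1^{-2})$. Since $r_1\ge c$, we obtain $\mathbf E\Xi\le Cnr^2$.

By Eq. **14** and Lemma 1, there is $c_3>0$ such that

$$r_1(\chi-\|G_{r_1}\|)\ge c_3r\sqrt n$$

outside an event of probability $C/n$. Put $w=\big|\|G_r\|-\chi\big|/(c_3\sqrt n)$. Eq. **8** gives $\mathbf Ew^2\le C/n$, so $w\le1$ outside another event of probability $C/n$. When both inequalities hold, take

$$v=(1-w)v_0+wv_1,\qquad\alpha=(1-w)r+wr_1\le a .$$

The choice of $w$ ensures that

$$\|v-\epsilon-\alpha Z\|\le(1-w)r\|G_r\|+wr_1\|G_{r_1}\|\le\alpha\chi .$$

Convexity and $\rho(v_0)\ge\kappa_0$ give $\rho(v)\le\rho(v_0)+w\Xi$. Moreover,

$$\mathbf P(w\Xi\ge g/2)\le\frac{\mathbf E\sqrt{w\Xi}}{\sqrt{g/2}}\le\sqrt{\frac{2\,\mathbf Ew\;\mathbf E\Xi}{g}}\le\frac{Cn^{-1/4}}{\delta}.$$

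Thus $\rho(v)<B+g$ outside the exceptional events listed.

***Conclusion.*** Take $\lambda=\mathbf E(B\mid\epsilon)+2g$. We have $|B-\mathbf E(B\mid\epsilon)|<g$ outside an event of probability $C/(n\delta^4)$. Together with Eq. **16**, this gives $\rho(v)<\lambda<D(u)$. Since $\delta\ge n^{-1/4}$, the exceptional probabilities add up to at most $Cn^{-1/4}/\delta$. Lemma 2 completes the proof of Theorem 1. ∎

## Appendix: Reminders

**R1. Convex analysis** (19). Let $H$ be twice continuously differentiable, with $0\preceq\nabla^2H\preceq\theta\,\mathrm{Id}$ and $\theta\le1$. Put

$$\rho(v)=(p_2-H)^*(v)-p_2(v)=\sup_y\big[H(y)-\|y-v\|^2/2\big].$$

Conjugation exchanges smoothness and strong convexity, so $\rho$ is closed, proper, and convex. If $\theta<1$, it is finite and has a $\theta/(1-\theta)$-Lipschitz gradient. We always have $\rho\ge H$. If $u=\nabla H(y)$, then $u\in\partial\rho(y-u)$ and $\rho(y-u)=H(y)-\|u\|^2/2$.

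**R2. The Gaussian min-max theorem** (5, 16). Let $\mathcal B\subset\mathbb R^p$ and $\mathcal U\subset\mathbb R^n$ be compact, and let $\psi$ be continuous on their product. Let $X$, $Z$, and $N$ have independent standard normal entries. Put

$$\Theta=\min_{b\in\mathcal B}\max_{u\in\mathcal U}\{-u'Xb+\psi(b,u)\},$$

$$\varphi=\min_{b\in\mathcal B}\max_{u\in\mathcal U}\{\|b\|\langle Z,u\rangle+\|u\|\langle N,b\rangle+\psi(b,u)\}.$$

Then $\mathbf P(\Theta<\lambda)\le2\mathbf P(\varphi\le\lambda)$ for every real $\lambda$. If both sets are convex and $\psi$ is convex-concave, then also $\mathbf P(\Theta>\lambda)\le2\mathbf P(\varphi\ge\lambda)$.

**R3. Log-concave laws.** Linear images and convolutions of log-concave laws are log-concave. We also use the following facts.

- *Brascamp–Lieb inequality* (20). Under a density $e^{-V}$ with $\nabla^2V\succ0$, we have $\operatorname{var}\psi\le\mathbf E\langle(\nabla^2V)^{-1}\nabla\psi,\nabla\psi\rangle$. By approximation, a density proportional to a log-concave function times $e^{-\gamma\|x-y\|^2/2}$ satisfies the Poincaré inequality $\operatorname{var}\psi\le\gamma^{-1}\mathbf E\|\nabla\psi\|^2$.
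- *Density and moment bounds* (21). A real log-concave variable $W$ with standard deviation $\sigma>0$ has density at most $1/\sigma$, and hence $\mathbf E|W|\ge\sigma/4$. A log-concave vector satisfies $\mathbf E\|\epsilon\|^4\le C(\mathbf E\|\epsilon\|^2)^2$, with $C$ universal.
- *Slicing theorem* (ref. 18, theorem 1.2 and equation 6, building on a bound of Guan). Every log-concave vector in $\mathbb R^n$ with covariance $\Gamma\succ0$ satisfies $h(\epsilon)\ge\frac12\log\det\Gamma-Cn$, with $C$ universal.

**R4. Entropy and information** (22, 23). The Fisher information of a density is the mean squared norm of its score. Let $J(s)$ be the Fisher information of $U_{\sqrt s}$. The function $s\mapsto h(U_{\sqrt s})$ is continuous at 0 and, for $s>0$,

$$\frac d{ds}h(U_{\sqrt s})=\frac{J(s)}2,\qquad J'(s)=-\mathbf E\operatorname{tr}\big[(\nabla^2\log f_{\sqrt s}(U_{\sqrt s}))^2\big].$$

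Stam's inequality says that a real variable with Fisher information $J$ has entropy at least $\frac12\log(2\pi e/J)$. A vector with covariance $\Gamma$ has entropy at most $\frac12\log\det(2\pi e\Gamma)$.

**R5. Least squares.** By rotation invariance and the inverse Wishart law, $\|\hat b_j\|^2$ is distributed as $\|\epsilon-P_j\epsilon\|^2$ divided by an independent $\chi^2_{n-j+1}$ variable. With $\mathbf E\|\epsilon\|^2=n$, this gives

$$\mathbf E\|\hat b_j\|^2=\frac{j}{n-j-1}\quad(j\le n-2),\qquad\mathbf E\|\hat b_j\|^4\le\frac{\mathbf E\|\epsilon\|^4}{(n-j-1)(n-j-3)}\quad(j\le n-4).$$
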